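# Estimating an upper bound on attribute and classification noise for monotone Boolean functions: the exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many uniform examples are needed to estimate an upper bound on an unknown noise factor $\eta<1/2$, when each attribute and the label are flipped independently with probability $\eta$. Miyata, Tarui and Tomita obtain such a bound from the noisy power spectrum of any target that is concentrated on low frequencies. We determine how far their method can be improved for monotone targets on $n$ variables.

Call an upper bound $\eta'$ *$\sigma$-tight* if $1-2\eta'>\sigma(1-2\eta)$, and put $\kappa=\min\{\sigma^2\sqrt n,(\sigma^2n)^{1/3}\}$. We prove that a $\sigma$-tight bound requires $2^{\kappa/40}/9$ examples in the worst case. For fixed $\eta$ and $\sigma\le1/2$, we prove that $n^{O(1+\kappa)}$ examples suffice. Up to a factor $\log n$ in the exponent, the power spectrum method is optimal for $n^{-1/4}\le\sigma\le n^{-1/8}$. For constant $\sigma$ it is not optimal. For fixed $\eta$ and $\sigma$, the sample complexity is $2^{n^{1/3+o(1)}}$, whereas learning a monotone function is known to require $2^{\Omega(\sqrt n)}$ examples.

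*Keywords:* Learning; Monotone Boolean functions; Attribute noise; Classification noise; Lower bounds

## 1. Introduction

Linial et al. [10] learned $AC^0$ functions under the uniform distribution by estimating their low-frequency Fourier coefficients. Bshouty and Tamon [5] showed that the same approach learns monotone functions to constant error, using frequencies up to $O(\sqrt n)$. Bshouty et al. [4] adapted Fourier-based learning to attribute and classification noise, given suitable information about the noise.

Laird [8] showed that an upper bound on classification noise can be estimated from the examples themselves. Miyata, Tarui and Tomita [12] achieved this when attributes and labels are both flipped with a common unknown probability $\eta$. Their procedure compares the noisy power spectrum with the decay that a candidate $\eta'$ would cause. It returns $\eta'\ge\eta$ with $1-2\eta'$ within a constant factor of $1-2\eta$. They point out that the method applies to all functions concentrated on low frequencies. They also expect an upper bound to be easier to find than $\eta$ itself.

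For $AC^0$, their quasi-polynomial sample size cannot be made polynomial. Polynomial-size circuits of depth $d$ compute parities of $\ell=\Theta(\log^{d-1}n)$ variables, and a noisy example of such a parity is within distance $(1-2\eta)^{\ell+1}$ of pure noise (cf. [4]). Monotone functions have no such obstruction. For them, the method of [12] uses $n^{\Theta(\sqrt n)}$ examples at fixed $\eta$. We know of no better earlier bound for this problem. The exponent $\sqrt n$ looks natural, because learning monotone functions [2] and even testing monotonicity from uniform examples [1] require $2^{\Omega(\sqrt n)}$ examples.

This paper shows that the correct exponent is $n^{1/3}$, and gives the trade-off between sample size and tightness. Put

$$\kappa(n,\sigma)=\min\{\sigma^2\sqrt n,\ (\sigma^2n)^{1/3}\}.$$

The two terms cross at $\sigma=n^{-1/8}$. For monotone targets, fixed $\eta$ and constant confidence, we prove the following.

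- Every procedure needs $2^{\kappa/40}/9$ examples in the worst case to find a $\sigma$-tight upper bound (Theorem 2).
- For $\sigma\le1/2$, a new procedure finds one with $n^{O(1+\kappa)}$ examples and time. It also finds a $(1-\epsilon)$-tight bound with $n^{O(n^{1/3}\log^{4/3}(1/\epsilon))}$ examples and time (Theorem 5).
- To be $\sigma$-tight, the procedure of [12] needs $2^{\sigma^2\sqrt n/256}$ examples for odd $n$, however its frequency cutoff is chosen (Theorem 1).
- With polynomially many examples, the best attainable tightness is $\Theta(\sqrt{\log n}/n^{1/4})$. The procedure of [12] attains it with cutoff one (Corollary 1).

Thus some upper bound below $1/2$ is indeed easy to find. However, a constant-factor bound costs $2^{n^{1/3+o(1)}}$ examples, and that many also suffice to find $\eta$ to inverse-polynomial accuracy.

Our hard functions descend from Talagrand's random DNFs [15]. Random monotone DNFs were used for weak-learning lower bounds by Blum et al. [3], and with a birthday argument for sample-based testing by Black [1]. Here we need a variant whose mean can be prescribed exactly on every layer of the cube.

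Reading a label noise rate from the extreme values of the conditional mean is a familiar idea (see, e.g., [13]). So is approaching extreme values with squared polynomials as densities [9]. Kong and Valiant [7] showed that, for linear models, noise levels can be estimated with fewer examples than learning requires. The new ingredient in our upper bound is a version of the Margulis–Russo formula [11,14] for eigenvalues. It shows that every monotone function is nearly constant under a density of degree $O(n^{1/3})$.

## 2. Definitions

Throughout, $n\ge2$ and $\log$ has base 2. For $x\in\{0,1\}^n$, we write $x[i]$ for its $i$th bit, $|x|$ for its Hamming weight, and $S(x)=2|x|-n$. The $i$th unit vector is $e_i$. A function $f:\{0,1\}^n\to\{-1,1\}$ is *monotone* if changing an input bit from 0 to 1 never decreases it.

Inner products and norms of functions are taken under the uniform distribution. The norm of a matrix is its operator norm. The *distance* between two distributions is their total variation distance.

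We use Hoeffding's inequality in the following form. A sum of $m$ independent $\pm1$ variables deviates from its mean by more than $a$ with probability at most $2e^{-a^2/(2m)}$.

## 3. Fourier transformation of monotone functions

Let $\chi_\alpha(x)=(-1)^{\alpha\cdot x}$ and $\hat f(\alpha)=E[f\chi_\alpha]$. We call $|\alpha|$ the *frequency* of $\alpha$. Let $V_k$ be the span of the $\chi_\alpha$ with $|\alpha|\le k$. The *power spectrum* of $f$ is

$$W_i(f)=\sum_{|\alpha|=i}\hat f(\alpha)^2 .$$

For $0<\rho\le1$, let $T_\rho P(x)$ be the mean of $P$ after each bit of $x$ is flipped independently with probability $(1-\rho)/2$. Then $T_\rho\chi_\alpha=\rho^{|\alpha|}\chi_\alpha$.

For monotone $f$, the influence of variable $j$ equals $|\hat f(e_j)|$. The Fourier formula for total influence and the Cauchy–Schwarz inequality give the standard bound (see [5])

$$\sum_i iW_i(f)=\sum_j|\hat f(e_j)|\le\sqrt{nW_1(f)}.\tag{1}$$

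Kahn, Kalai and Linial [6] proved that the squared influences of a Boolean function with $|\hat f(0)|\le1/2$ sum to at least $c_0(\log n)^2/n$, for an absolute constant $c_0>0$. Hence every monotone $f$ satisfies

$$W_0(f)\ge1/4\quad\text{or}\quad W_1(f)\ge c_0(\log n)^2/n.\tag{2}$$

## 4. Estimation from noisy examples

### 4.1. Noise model

We use the model of [12]. A noisy example is obtained from $\langle x,f(x)\rangle$, with $x$ uniform, by flipping each of its $n+1$ entries independently with probability $\eta\in[0,1/2)$. We write $\rho=1-2\eta$ and speak of *noise of correlation $\rho$*. Correlations multiply when noise is applied twice.

For $P:\{0,1\}^n\to[-1,1]$, let $D(P)$ be the distribution of $\langle x,y\rangle$ in which $x$ is uniform, $y\in\{-1,1\}$, and $E[y\mid x]=P(x)$.

**Lemma 1** (cf. [4,12]). *Noise of correlation $\rho$ turns $D(P)$ into $D(\rho T_\rho P)$. In particular, a noisy example $\langle x,y\rangle$ of $f$ satisfies $E[y\chi_\alpha(x)]=\rho^{|\alpha|+1}\hat f(\alpha)$.*

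**Proof.** The observed point is uniform and independent of the vector of flips. Given the observed point $x$, the original label therefore has mean $T_\rho P(x)$. The label noise multiplies this mean by $\rho$. □

An estimation procedure draws noisy examples and may halt with an output $\eta'$. Put $\rho'=1-2\eta'$. The output is *valid* if $\rho'\le\rho$, and *$\sigma$-tight* if

$$\sigma\rho<\rho'\le\rho .$$

In particular, a $(1-\epsilon)$-tight output satisfies $0\le\eta'-\eta<\epsilon/2$. A procedure is *sound* if, for every monotone target and every $\eta$, it gives an invalid output with probability at most $1/3$.

### 4.2. The power spectrum criterion

Let $c_\alpha$ be the sample mean of $y\chi_\alpha(x)$. The procedure of [12] with cutoff $k$ tries $\rho'=1,\frac14,\frac18,\frac1{16},\dots$ in turn. It halts when, for some $i\le k$,

$$\rho'^{\,2i+2}\le\sum_{|\alpha|=i}c_\alpha^2-\frac{\rho'^{\,2k+2}}{2n}.$$

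At constant confidence, each round draws between $n^{2k+2}$ and $(n/\rho')^{O(k+1)}$ examples. With high probability, the last term then bounds the sampling error of the sum in every round. Define

$$\sigma_k(f)=\max_{0\le i\le k}W_i(f)^{1/(2i+2)}.$$

When the errors are so bounded, Lemma 1 shows that halting requires $\rho'\le\sigma_k(f)\rho$, and that $\rho'\le\sigma_k(f)\rho/2$ forces halting. The output therefore satisfies

$$\sigma_k(f)\rho/8<\rho'\le\sigma_k(f)\rho.\tag{3}$$

**Theorem 1.**

1. *There is an absolute constant $c>0$ such that $\sigma_1(f)\ge c\sqrt{\log n}/n^{1/4}$ for every monotone $f$.*
2. *If $0<\sigma\le1/2$ and $k\ge2\sigma^2\sqrt n$, then $\sigma_k(f)\ge\sigma$ for every monotone $f$.*
3. *If $n$ is odd, $0<\sigma<1$, and $512(k+1)\log n\le\sigma^2\sqrt n$, then $\sigma_k(f)<\sigma$ for some monotone $f$.*

**Proof.** Part 1 follows from (2).

For part 2, suppose that $\sigma_k(f)<\sigma$. Then $\sum_{i\le k}W_i<\sum_{i\ge0}4^{-i-1}=1/3$. Since $\sum_iW_i=1$, we get $\sum_i iW_i\ge k/2\ge\sigma^2\sqrt n$. By (1), $W_1\ge\sigma^4$, which is a contradiction.

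Part 3 uses the construction of Section 5 and is proved in the Appendix. □

Suppose that $n$ is odd and that the procedure of [12] is $\sigma$-tight on all monotone targets. By (3) and part 3, we must have $k+1>\sigma^2\sqrt n/(512\log n)$. The procedure then draws at least $n^{2k+2}>2^{\sigma^2\sqrt n/256}$ examples.

## 5. Lower bound on the sample size

### 5.1. Idea of the construction

A random monotone function can imitate noise, because its values at a limited number of random points can be nearly independent. We make this work for about $2^{K/2}$ points whenever the mean of the function rises by about $K/n$ per layer.

A mean confined to $[-\sigma,\sigma]$ can rise at this rate for only about $\sigma n/K$ layers. A sample does not leave those layers until it has $\exp(\Omega(\sigma^2n/K^2))$ points. Balancing the two limits gives $K\approx(\sigma^2n)^{1/3}$. Attribute noise also limits the slope to be imitated to about $\sigma^2/\sqrt n$, which gives the other term of $\kappa$.

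### 5.2. Random monotone functions with a prescribed mean

Let $K$ be an integer with $1\le K\le n/8$. Let $P(x)=2q(|x|)-1$, where $q$ takes values in $[0,1]$, and let $\omega(j)=q(j)/(1-q(j))\in[0,\infty]$. We call $P$ *$K$-steep* if $q(j)=0$ for $j<n/4$, $q(j)=1$ for $j>3n/4$, and

$$\omega(j+1)\ge e^{16K/n}\,\omega(j)\qquad(0\le j<n).\tag{4}$$

Condition (4) holds at $j$ if $q(j)=0$ or $q(j+1)=1$. It also holds if $q(j+1)-q(j)\ge4K/n$, because $\ln(u/(1-u))$ has derivative at least 4.

**Lemma 2.** *For every $K$-steep $P$ there is a random monotone function $f$ with $E_f[f(x)]=P(x)$ for all $x$, and with the following property. For every $m$, the joint distribution of $m$ noiseless uniform examples of $f$ is within distance $4m^22^{-K}$ of $D(P)^m$.*

**Proof.** A *pattern* is a pair $(A,v)$, where $A$ is a set of $K$ coordinates and $v\in\{0,1\}$. It *occurs* in $x$ if $x[i]=v$ for all $i\in A$. Give each pattern an independent exponential weight of mean 1. For $n/4\le|x|\le3n/4$, let $U_v(x)$ be the least weight of a pattern $(A,v)$ occurring in $x$, and define

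$$f(x)=1\iff U_1(x)<t(|x|)\,U_0(x),\qquad t(j)=\omega(j)\binom{n-j}{K}\Big/\binom jK .$$

Set $f(x)=-1$ for $|x|<n/4$ and $f(x)=1$ for $|x|>3n/4$. We check three points.

(A) *Monotonicity.* Raising a bit cannot increase $U_1$ or decrease $U_0$. It thus suffices to show that $t$ is nondecreasing on $[n/4,3n/4]$. When $j$ increases by one in this range, the ratio of binomial coefficients is multiplied by

$$\frac{n-j-K}{n-j}\cdot\frac{j+1-K}{j+1}\ge(1+8K/n)^{-2}\ge e^{-16K/n},$$

since both numerators are at least $n/8$. Now apply (4).

(B) *The mean.* Let $j=|x|$ lie in the middle range. Then $U_1(x)$ and $U_0(x)$ are independent exponential variables with rates $\binom jK$ and $\binom{n-j}K$. Hence $\Pr[f(x)=1]=\omega(j)/(1+\omega(j))=q(j)$. The cases $q(j)\in\{0,1\}$ are immediate.

(C) *Near independence.* Given $x^1,\dots,x^m$, call a pattern *shared* if it occurs in $x^\ell$ for at least two indices $\ell$. Define $y^\ell$ by the rule for $f(x^\ell)$, but replace the weights of shared patterns by fresh weights used only for $\ell$. Given the points, the $y^\ell$ are independent with means $P(x^\ell)$. So the pairs $\langle x^\ell,y^\ell\rangle$ have distribution $D(P)^m$.

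If $y^\ell\ne f(x^\ell)$, then one of the four minima involved, two original and two modified, is attained at a shared pattern. Given the points, each minimum is attained at a uniformly random pattern among those over which it is taken. Given $x^\ell$, a fixed pattern occurs in some other point with probability at most $m2^{-K}$. Thus $\Pr[y^\ell\ne f(x^\ell)]\le4m2^{-K}$. Summing over $\ell$ finishes the proof. □

### 5.3. Two noise factors that cannot be distinguished

**Theorem 2.** *Let $0<\sigma<1$, $0\le\eta<1/2$ and $\kappa=\kappa(n,\sigma)$. For every sound procedure there is a monotone target on which, at noise factor $\eta$, the procedure has probability less than $2/3$ of giving a $\sigma$-tight output after fewer than $2^{\kappa/40}/9$ examples.*

**Proof.** Let $m$ be the largest integer below $2^{\kappa/40}/9$. We construct random monotone functions $f_0,f_1$ such that the following two samples are at distance less than $1/3$:

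- $m$ examples of $f_0$ with noise of correlation $\rho$;
- $m$ examples of $f_1$ with noise of correlation $\sigma\rho$.

This suffices. Consider the event that the procedure halts within $m$ examples with $\rho'>\sigma\rho$. By soundness, it has probability at most $1/3$ on the second sample. It therefore has probability less than $2/3$ on the first sample, and hence for some fixed value of $f_0$.

Applying the same further noise to both samples cannot increase their distance, so we may assume $\rho=1$. Put $K=\lfloor\kappa/20\rfloor$. If $K=0$, then $m=0$ and any $f_0,f_1$ will do. Otherwise $n\ge400$ and $K\le\sqrt n/20\le n/400$. Put

$$B=\sqrt{2nK},\qquad w=\sigma B+3\sqrt n .$$

Both are less than $n/2$. The two terms in the definition of $\kappa$ give

$$Kw=\sigma\sqrt{2n}\,K^{3/2}+3\sqrt n\,K\le\Big(\frac{\sqrt2}{20^{3/2}}+\frac3{20}\Big)\sigma^2n\le\frac3{16}\sigma^2n.\tag{5}$$

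Let $p(s)=\max\{-1,\min\{1,s/w\}\}$, and define

$$P_1(x)=p(S(x)),\qquad G=\sigma T_\sigma P_1,\qquad
P_0(x)=\begin{cases}G(x),&|S(x)|\le B,\\ \operatorname{sign}S(x),&|S(x)|>B.\end{cases}$$

All three functions depend only on $|x|$. Two points remain.

(A) *Both $P_0$ and $P_1$ are $K$-steep.* The conditions outside the middle range hold because $B,w<n/2$.

For $P_1$, at each $j$ we have $q(j)=0$, or $q(j+1)=1$, or $q(j+1)-q(j)=1/w$. By (5), $1/w\ge4K/n$.

For $P_0$, we need only consider points $x$ and $x'=x\oplus e_i$ with $x[i]=0$ and $|S(x)|,|S(x')|\le B$. Apply noise of correlation $\sigma$ to the other $n-1$ bits, and let $Y$ be the sum of their $\pm1$ values. Then

$$G(x')-G(x)=\sigma^2E[p(Y+1)-p(Y-1)].$$

We have $|EY|=\sigma|S(x)+1|\le\sigma B$ and $\operatorname{Var}Y\le n$. By Chebyshev's inequality, with probability at least $3/4$ we have $|Y|+1\le\sigma B+2\sqrt n+1\le w$. In that event the difference inside the expectation is $2/w$, and it is never negative. By (5),

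$$q(|x'|)-q(|x|)=\frac{G(x')-G(x)}2\ge\frac{3\sigma^2}{4w}\ge\frac{4K}n .$$

(B) *The samples are close.* Obtain $f_0,f_1$ from $P_0,P_1$ by Lemma 2. The noiseless sample of $f_0$ is within $4m^22^{-K}$ of $D(P_0)^m$. By Lemmas 1 and 2, the noisy sample of $f_1$ is within $4m^22^{-K}$ of $D(G)^m$.

The functions $P_0$ and $G$ agree unless $|S(x)|>B$, and this has probability at most $2e^{-K}$. The distance between the two samples is therefore at most

$$8m^22^{-K}+2me^{-K}\le10m^22^{-K}<\frac{20}{81}<\frac13,$$

where we used $m^2<2^{\kappa/20}/81<2^{K+1}/81$. □

**Corollary 1.** *Fix $\eta$. For monotone targets, the best tightness that a sound procedure can guarantee, with probability $2/3$ and polynomially many examples, is $\Theta(\sqrt{\log n}/n^{1/4})$. The procedure of [12] with $k=1$ attains this order.*

**Proof.** Attainability follows from (3) and part 1 of Theorem 1. If $\sigma=C\sqrt{\log n}/n^{1/4}$ and $n$ is large, then $\kappa=C^2\log n$. Theorem 2 then requires $n^{C^2/40}/9$ examples, which exceeds any given polynomial when $C$ is large enough. □

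## 6. Method for matching the lower bound

### 6.1. Estimation idea

The power spectrum criterion tests whether the coefficients, corrected for a candidate noise factor, are too large for a function of mean square 1. We test instead whether they are too large for a function bounded by 1. For $s>0$, define

$$M_k(f,s)=\Big(\hat f(\alpha\oplus\beta)\,s^{-|\alpha\oplus\beta|-1}\Big)_{|\alpha|,|\beta|\le k},\qquad\Phi_k(f,s)=\|M_k(f,s)\|.$$

By Lemma 1, correcting the noisy coefficients for a candidate $\rho'$ gives this matrix with $s=\rho'/\rho$. The power spectrum criterion uses only the column $\beta=0$.

**Lemma 3.** *Let $f$ be any Boolean function.*

1. $\Phi_k(f,1)=\max\{|E[f\psi^2]|:\psi\in V_k,\ \|\psi\|\le1\}\le1$.
2. *If $0<u\le1$, then $\Phi_k(f,us)\ge\Phi_k(f,s)/u$.*
3. *If $0<\sigma\le\max\{\sigma_k(f),\Phi_k(f,1)\}$, then $\Phi_k(f,\sigma)\ge1$.*

**Proof.** The symmetric matrix $M_k(f,1)$ represents the quadratic form $E[f\psi^2]$ on $V_k$. This gives part 1.

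Let $z$ have independent bits, each equal to 1 with probability $(1-u)/2$. Let $\Lambda_z$ be the diagonal matrix with entries $\chi_\alpha(z)$. Since $E[\chi_\alpha(z)\chi_\beta(z)]=u^{|\alpha\oplus\beta|}$, we have

$$M_k(f,s)=u\,E[\Lambda_zM_k(f,us)\Lambda_z].$$

Taking norms gives part 2.

If $\sigma\le\Phi_k(f,1)$, then part 3 follows from part 2 with $s=1$ and $u=\sigma$. If $\sigma\le\sigma_k(f)$, then the column $\beta=0$ of $M_k(f,\sigma)$ has squared length $\sum_{i\le k}W_i(f)\sigma^{-2i-2}\ge1$. □

The next theorem shows that $\Phi_k(f,1)$ is close to 1 already for $k=O(n^{1/3})$.

**Theorem 3.** *Let $f$ be monotone. Let $K,L$ be positive integers, and let $0<b\le1$ satisfy $K^3\ge b^2nL$. Then*

$$\Phi_{241LK}(f,1)\ge1-(1+b)^{-L}-2^{1-240LK}.$$

**Proof.** If $241LK\ge n$, then a function $\psi$ supported on one point gives the value 1. So assume $241LK<n$. Put $\theta_*=Lb/K$. Then

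$$n\theta_*^2\le LK,\tag{6}$$

and in particular $\theta_*<\pi/4$. The function $-f(x\oplus1^n)$ is monotone and has the same values $\Phi_k(\cdot,1)$ as $f$. We may therefore assume $\Pr[f=-1]\le1/2$.

Let $X_i\psi(x)=\psi(x\oplus e_i)$, and let $Z_i$ be multiplication by $2x[i]-1$. Define

$$H=\frac12\sum_i(I-X_i),\qquad J_i=Z_iX_i,\qquad J=\sum_iJ_i,\qquad R_\theta=e^{\theta J}.$$

We have $H\chi_\alpha=|\alpha|\chi_\alpha$. The $J_i$ are skew-symmetric, commute with each other, and satisfy $J_i^2=-I$. Thus $R_\theta$ is orthogonal. It moves mass up the cube: $(R_\theta1)^2$ is the density of independent bits with mean $(1+\sin2\theta)/2$.

Let $F$ be multiplication by the indicator of $\{f=-1\}$, and let $F_\theta=R_{-\theta}FR_\theta$. These are orthogonal projections. Put

$$\lambda_d(\theta)=\min\{\|F_\theta\psi\|^2:\psi\in V_d,\ \|\psi\|=1\}.$$

The proof has three steps: (A) a formula for the derivative in $\theta$, (B) decay of $\lambda_d(\theta)$ as $d$ and $\theta$ grow together, and (C) a bound on the degree added by $R_\theta$.

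(A) *The derivative.* The operator $X_i$ anticommutes with $J_i$ and commutes with the other $J_j$. Hence

$$R_\theta X_iR_{-\theta}=e^{2\theta J_i}X_i=\cos2\theta\,X_i+\sin2\theta\,Z_i .$$

If $f(x)=-1$ and $f(x\oplus e_i)=1$, then monotonicity forces $x[i]=0$. Therefore $FJ_i(I-F)=-FX_i(I-F)$. Also $FZ_i(I-F)=0$. Together these give

$$FR_\theta HR_{-\theta}(I-F)=\tfrac12\cos2\theta\;FJ(I-F).$$

Since $R_\theta$ commutes with $J$, conjugation yields

$$F_\theta H(I-F_\theta)=\tfrac12\cos2\theta\;F_\theta J(I-F_\theta).$$

The derivative of $F_\theta$ is $F_\theta J-JF_\theta$, and $J$ is skew-symmetric. So for fixed $\psi$ and $0\le\theta<\pi/4$,

$$\frac d{d\theta}\|F_\theta\psi\|^2=2\langle\psi,F_\theta J(I-F_\theta)\psi\rangle=\frac4{\cos2\theta}\langle F_\theta\psi,H(\psi-F_\theta\psi)\rangle.\tag{7}$$

For $\psi=1$, this is the Margulis–Russo formula.

(B) *Decay.* Fix $\theta\in(0,\pi/4)$, and let $\psi$ attain $\lambda=\lambda_d(\theta)$. Then $\psi$ is an eigenvector of the compression of $F_\theta$ to $V_d$. Thus

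$$F_\theta\psi=\lambda\psi+\xi,\qquad\xi\perp V_d,\qquad\|\xi\|^2=\lambda(1-\lambda).$$

Let $\zeta$ be the part of $\xi$ at frequencies above $d+K$. Since $\langle\psi,H\psi\rangle\le d$,

$$\langle F_\theta\psi,H(\psi-F_\theta\psi)\rangle=\lambda(1-\lambda)\langle\psi,H\psi\rangle-\langle\xi,H\xi\rangle\le-\langle\xi,(H-dI)\xi\rangle\le-K\|\zeta\|^2.\tag{8}$$

The function $\psi'=\psi-F_\theta\psi+\zeta$ belongs to $V_{d+K}$. It satisfies $F_\theta\psi'=F_\theta\zeta$ and $\langle\psi',\psi\rangle=1-\lambda$. Consequently,

$$\|\zeta\|^2\ge\|F_\theta\psi'\|^2\ge\lambda_{d+K}(\theta)\|\psi'\|^2\ge(1-\lambda)^2\lambda_{d+K}(\theta).\tag{9}$$

The function $\lambda_d$ is Lipschitz, since it is a minimum of uniformly Lipschitz functions. Wherever it is differentiable, its derivative equals (7) at a minimizing $\psi$. By (7)–(9), almost everywhere on $(0,\pi/4)$,

$$\lambda_d'\le-4K(1-\lambda_d)^2\lambda_{d+K}.$$

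Every $\lambda_d$ is therefore nonincreasing on $[0,\pi/4)$, and $\lambda_d(\theta)\le\lambda_d(0)\le\lambda_0(0)\le1/2$. It follows that $\lambda_d'\le-K\lambda_{d+K}$ almost everywhere. Integrating over an interval $[\theta,\theta+b/K]\subseteq[0,\theta_*]$ gives

$$\lambda_d(\theta)\ge\lambda_d(\theta+b/K)+b\,\lambda_{d+K}(\theta+b/K)\ge(1+b)\,\lambda_{d+K}(\theta+b/K).$$

Apply this $L$ times, starting from $d=0$ and $\theta=0$. We obtain $\lambda_{LK}(\theta_*)\le\frac12(1+b)^{-L}$. Let $\psi\in V_{LK}$ attain this minimum, and put $\varphi=R_{\theta_*}\psi$. Then $\|\varphi\|=1$ and

$$E[f\varphi^2]=1-2\|F\varphi\|^2\ge1-(1+b)^{-L}.\tag{10}$$

(C) *The degree.* We have $J_i\chi_\alpha=\pm\chi_{\alpha\oplus e_i}$, so $J$ maps $V_d$ into $V_{d+1}$. Consider the matrix of $J$ on $V_d$ in the Fourier basis. Its frequency-raising part has at most $n$ nonzero entries per column and $d+1$ per row. Its frequency-lowering part has at most $d$ per column and $n$ per row. All nonzero entries are $\pm1$. Hence $J$ has norm at most $2\sqrt{n(d+1)}$ on $V_d$.

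For $j>240LK$, it follows that $\|J^j\psi\|\le(8nj)^{j/2}$. By (6) and $j!\ge(j/e)^j$,

$$\frac{\theta_*^j\|J^j\psi\|}{j!}\le\Big(\frac{8e^2n\theta_*^2}j\Big)^{j/2}\le\Big(\frac{8e^2}{240}\Big)^{j/2}\le2^{-j}.$$

In the series $\varphi=\sum_j\theta_*^jJ^j\psi/j!$, the terms with $j\le240LK$ lie in $V_{241LK}$. The orthogonal projection $\varphi_0$ of $\varphi$ onto this space therefore satisfies $\|\varphi-\varphi_0\|\le2^{-240LK}$ and $\|\varphi_0\|\le1$. Thus

$$|E[f\varphi^2]-E[f\varphi_0^2]|\le\|\varphi-\varphi_0\|\,\|\varphi+\varphi_0\|\le2^{1-240LK}.$$

Together with (10) and part 1 of Lemma 3, this proves the theorem. □

### 6.2. Procedure for estimating the upper bound

As in [8,12], the candidate noise factor and the sample size grow together. Let $N\le(n+1)^k$ be the number of $\alpha$ with $|\alpha|\le k$.

**Matrix estimation procedure** $(k,\gamma,\delta)$

*Input:* an integer $k\ge1$, a rational step $0<\gamma\le1$, and $0<\delta<1$.
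*Output:* an upper bound $\eta'$.

For rounds $r=1,2,\dots$, do the following.

1. Set $\rho_r=(1+\gamma)^{-r}$.
2. Draw $m_r=\lceil2N^2\gamma^{-2}\rho_r^{-4k-2}\ln(2^{r+1}N^2/\delta)\rceil$ noisy examples.
3. Compute the sample means $c_\alpha$ for $|\alpha|\le2k$, and form the matrix
$$\tilde M_r=\big(c_{\alpha\oplus\beta}\,\rho_r^{-|\alpha\oplus\beta|-1}\big)_{|\alpha|,|\beta|\le k}.$$
4. If $\|\tilde M_r\|>1+\gamma$, output $\eta'=(1-\rho_r)/2$ and halt.

**Theorem 4.** *Let $f$ be any Boolean function with $\Phi_k(f,\sigma)\ge1$, where $0<\sigma\le1$. With probability at least $1-\delta$, the procedure gives a $\sigma(1+\gamma)^{-3}$-tight output after at most*

$$\big(n/(\sigma\rho)\big)^{O(k)}\gamma^{-4}\log(2/\delta)$$

*examples. Its running time is polynomial in this number and in the length of its input.*

**Proof.** By Hoeffding's inequality, with probability at least $1-\delta2^{-r}$, every $c_\alpha$ in round $r$ is within $\gamma\rho_r^{2k+1}/N$ of its mean. Each entry of $\tilde M_r$ then has error at most $\gamma/N$. So with probability at least $1-\delta$, every round satisfies

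$$\|\tilde M_r-M_k(f,\rho_r/\rho)\|\le\gamma .$$

Assume this. We show that the procedure halts neither too early nor too late.

If $\rho_r\ge\rho$, then parts 1 and 2 of Lemma 3 give $\Phi_k(f,\rho_r/\rho)\le1$. The procedure does not halt in this round, so any output is valid.

If $\rho_r\le\sigma\rho(1+\gamma)^{-2}$, then part 2 gives $\Phi_k(f,\rho_r/\rho)\ge(1+\gamma)^2>1+2\gamma$, and the procedure halts. The first such round has $\rho_r>\sigma\rho(1+\gamma)^{-3}$, which proves tightness.

There are $O(\gamma^{-1}\log(8/(\sigma\rho)))$ rounds, and summing the $m_r$ gives the sample bound. Step 4 takes polynomial time, since it only asks whether both matrices $(1+\gamma)I\pm\tilde M_r$ are positive semidefinite. □

### 6.3. Combination of the procedure with the bounds for monotone functions

**Theorem 5.** *Let the target be monotone and let $\eta<1/2$ be unknown. With parameters that do not depend on $\eta$, the matrix estimation procedure achieves each of the following with probability at least $1-\delta$.*

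1. *For $0<\epsilon\le1/2$, it gives a $(1-\epsilon)$-tight output after $(n/\rho)^{O(n^{1/3}\log^{4/3}(1/\epsilon))}\log(2/\delta)$ examples.*
2. *For $0<\sigma\le1/2$, it gives a $\sigma$-tight output after $(n/\rho)^{O(1+\kappa(n,\sigma))}\log(2/\delta)$ examples.*

*In both cases the running time is polynomial in the stated bound.*

**Proof.** For part 1, apply Theorem 3 with $b=1$, $L=\lceil\log(4/\epsilon)\rceil$ and $K=\lceil(nL)^{1/3}\rceil$. For $k=241LK$, we get $\Phi_k(f,1)\ge1-\epsilon/2$. By Lemma 3, $\Phi_k(f,1-\epsilon/2)\ge1$. Now use Theorem 4 with $\gamma=1/\lceil6/\epsilon\rceil$. We have $(1-\epsilon/2)(1+\gamma)^{-3}\ge1-\epsilon$, and the factor $\gamma^{-4}$ is $2^{O(k)}$.

For part 2, first suppose that $\sigma>1/8$. Then $\kappa=\Theta(n^{1/3})$, and part 1 with $\epsilon=1/2$ applies. Otherwise put $\sigma'=\max\{2\sigma,n^{-1/4}/4\}\le1/4$, so that $\kappa(n,\sigma')\le4\kappa(n,\sigma)+1$. There are two cases.

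- If $\sigma'<n^{-1/8}$, take $k=\lceil2\sigma'^2\sqrt n\rceil$. Part 2 of Theorem 1 gives $\sigma_k(f)\ge\sigma'$.
- If $\sigma'\ge n^{-1/8}$, take $L=1$, $b=4\sigma'$, $K=\lceil(16\sigma'^2n)^{1/3}\rceil$ and $k=241K$. Then $K\ge n^{1/4}\ge1/\sigma'$, and Theorem 3 gives
$$\Phi_k(f,1)\ge\frac b{1+b}-2^{1-240K}\ge2\sigma'-\frac1K\ge\sigma'.$$

In both cases $k=O(1+\kappa(n,\sigma))$, and Lemma 3 gives $\Phi_k(f,\sigma')\ge1$. Apply Theorem 4 with $\gamma=1/4$, noting that $(5/4)^3<2$ and $1/\sigma'\le4n^{1/4}$. □

**Remark.** The exponent $1/3$ also holds for monotone targets in Laird's setting of classification noise alone.

For the lower bound, repeat the proof of Theorem 2 with $K=\lfloor(\sigma^2n)^{1/3}/20\rfloor$, $w=B$ and $G=\sigma P_1$. The relevant increments of $q$ are at least $\sigma/B\ge4K/n$. So the theorem holds with $(\sigma^2n)^{1/3}$ in place of $\kappa$.

For the upper bound, use the matrix $(c_{\alpha\oplus\beta}/\rho_r)$, whose mean is $(\rho/\rho_r)M_k(f,1)$. Part 1 of Theorem 5 then follows as before.

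## 7. Conclusion

For monotone targets, fixed $\eta$ and $\sigma\le1/2$, we have determined the sample complexity of a $\sigma$-tight upper bound, up to a factor $\log n$ in the exponent. Among procedures with polynomial sample size, the power spectrum criterion of [12] attains the best possible tightness up to a constant factor. It remains nearly optimal up to $\sigma=n^{-1/8}$. Beyond that point, the norm of a matrix of Fourier coefficients lowers the exponent from $\sigma^2\sqrt n$ to $(\sigma^2n)^{1/3}$, again up to the logarithmic factor, and no procedure can lower it further.

We have not closed the logarithmic gap. We have also not determined the optimal dependence on $1-2\eta$ as $\eta$ approaches $1/2$.

## Appendix. Proof of part 3 of Theorem 1

Put $\tau=\sigma^2/4$ and $K=\lfloor\sigma^2\sqrt n/256\rfloor$. The hypothesis gives $(2k+1)\log n\le K\le n/8$. Let $Q=T_\tau(\operatorname{sign}S)$ be the smoothed majority function. Let $P=Q$ where $|S|\le n/2$, and $P=\operatorname{sign}S$ elsewhere.

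**Lemma 4.** *$P$ is $K$-steep.*

**Proof.** We need only check (4) when $j$ and $j+1$ both lie in $[n/4,3n/4]$. Apply noise of correlation $\tau$ to a string of $n-1$ bits with $j$ ones, and let $Y$ be the resulting number of ones. Put $h=(n-1)/2$. Then

$$q(j)=\Pr[Y>h]+\tfrac{1-\tau}2\Pr[Y=h],\qquad q(j+1)=\Pr[Y>h]+\tfrac{1+\tau}2\Pr[Y=h].$$

Every $u$ between these two values satisfies $u(1-u)\le\min\{\Pr[Y\ge h],\Pr[Y\le h]\}$. Hence

$$\ln\frac{\omega(j+1)}{\omega(j)}\ge\frac{\tau\Pr[Y=h]}{\min\{\Pr[Y\ge h],\Pr[Y\le h]\}}.$$

A sum of independent Bernoulli variables has a log-concave mass function. Therefore $\Pr[Y=a]/\Pr[Y\ge a]$ is nondecreasing in $a$, and $\Pr[Y=a]/\Pr[Y\le a]$ is nonincreasing. Comparing $h$ with a mode of $Y$, we see that the right side is at least $\tau\max_a\Pr[Y=a]$.

By Chebyshev's inequality, $Y$ lies within $\sqrt n$ of its mean with probability at least $3/4$. This range contains at most $3\sqrt n$ integers. The right side is thus at least $\tau/(4\sqrt n)\ge16K/n$. □

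Let $f$ be the random monotone function that Lemma 2 gives for $P$. Then $E\hat f(\alpha)=\hat P(\alpha)$. Moreover, $E[\hat f(\alpha)^2]$ is the mean of $y^1y^2\chi_\alpha(x^1)\chi_\alpha(x^2)$ for two noiseless examples of $f$. Lemma 2 with $m=2$ therefore gives

$$E\big[(\hat f(\alpha)-\hat P(\alpha))^2\big]\le32\cdot2^{-K}.$$

Put $\Delta=\sqrt{32(n+1)^k2^{-K}}$, and fix a monotone $f$ with $\sum_{|\alpha|\le k}(\hat f(\alpha)-\hat P(\alpha))^2\le\Delta^2$. By Hoeffding's inequality, we also have $\|P-Q\|^2\le8e^{-n/8}\le\Delta^2$.

Since $\sigma^{-2}\le\sqrt n/512$,

$$512(n+1)^k\sigma^{-2k-2}\le n^{2k+1}\le2^K,$$

and so $\Delta\le\sigma^{k+1}/4$. Finally, $W_0(Q)=0$, and $\sqrt{W_i(Q)}\le\tau^i\le\sigma^{i+1}/4$ for $i\ge1$. For every $i\le k$, the triangle inequality now gives

$$\sqrt{W_i(f)}\le\sqrt{W_i(Q)}+2\Delta\le\tfrac34\sigma^{i+1}.$$

Hence $\sigma_k(f)<\sigma$. □

## References

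[1] H. Black, Nearly optimal bounds for sample-based testing and learning of $k$-monotone functions, in: Proc. RANDOM, 2024; arXiv:2310.12375.

[2] E. Blais, C.L. Canonne, I.C. Oliveira, R.A. Servedio, L.-Y. Tan, Learning circuits with few negations, in: Proc. RANDOM, 2015.

[3] A. Blum, C. Burch, J. Langford, On learning monotone Boolean functions, in: Proc. FOCS, 1998.

[4] N.H. Bshouty, J.C. Jackson, C. Tamon, Uniform-distribution attribute noise learnability, Information and Computation 187 (2003) 277–290.

[5] N.H. Bshouty, C. Tamon, On the Fourier spectrum of monotone functions, Journal of the ACM 43 (1996) 747–770.

[6] J. Kahn, G. Kalai, N. Linial, The influence of variables on Boolean functions, in: Proc. FOCS, 1988, pp. 68–80.

[7] W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, in: Proc. NeurIPS, 2018.

[8] P.D. Laird, Learning from Good and Bad Data, Kluwer Academic, 1988.

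[9] J.B. Lasserre, A new look at nonnegativity on closed sets and polynomial optimization, SIAM Journal on Optimization 21 (2011) 864–885.

[10] N. Linial, Y. Mansour, N. Nisan, Constant depth circuits, Fourier transform, and learnability, Journal of the ACM 40 (1993) 607–620.

[11] G.A. Margulis, Probabilistic characteristics of graphs with large connectivity, Problemy Peredachi Informatsii 10 (1974) 101–108.

[12] A. Miyata, J. Tarui, E. Tomita, Learning Boolean functions in $AC^0$ on attribute and classification noise—Estimating an upper bound on attribute and classification noise, Theoretical Computer Science 412 (2011) 4650–4660.

[13] H.W.J. Reeve, A. Kabán, Classification with unknown class-conditional label noise on non-compact feature spaces, in: Proc. COLT, 2019; arXiv:1902.05627.

[14] L. Russo, On the critical percolation probabilities, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 56 (1981) 229–237.

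[15] M. Talagrand, How much are increasing sets positively correlated?, Combinatorica 16 (1996) 243–258.
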